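# Critical batch sizes for data-driven kernel designs: When mini-batch cross validation deletes the active subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layered kernels $\kappa(Ax,Ax')$ are trained by gradient descent on the cross validation error of small mini-batches. The leading singular vectors of $A$ are then read as the important directions of the target. We ask how large the batches must be for this reading to be correct. For uniformly distributed points in a $d$-dimensional ball, we follow the gradient flow of the expected loss for all times.

For batch sizes up to $d/\log^C d$, and for a class of targets that includes all nonnegative, even, convex and coercive functions of finitely many linear forms, the normalized matrix converges to the projection that annihilates exactly the active subspace. For $f(x)=x_1^2$ this holds for leave-one-out cross validation with every batch size from $3$ to $d/\log^C d$. From batch size $d\log^C d$ on, up to at least $d^{5/4}$, the same flow finds the active direction. The critical batch size is therefore the input dimension, up to logarithmic factors.

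## 1 Introduction

The accuracy of a radial kernel model depends on the metric in which distances are measured. Wenzel, Marchetti and Perracchione [13] learn this metric as the first layer $A$ of a two-layered kernel and then select centers greedily. The resulting scheme is called 2L-VKOGA. They derive a faster convergence rate when $A$ annihilates directions along which the target is constant, and in their experiments the optimization approximately finds such directions. The learned matrix has since been used for feature reduction [3].

As in kernel flows [10], the optimization uses mini-batches. Every step cross validates a kernel model within one batch, by means of Rippa's formula and its extension [9, 11]. In [13] the batches have 64 points, in dimensions up to 379. For a loss that is an average over samples, the batch size affects only the noise of the gradient, see e.g. [1]. Here it changes the expected loss itself. We therefore ask what the first layer learns when the batches are too small to approximate the target, and how large they have to be.

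The closest results concern the population objective of kernel ridge regression. Li and Ruan [8] prove that its gradient flow in $A$ shrinks independent Gaussian noise directions monotonically. For diagonal $A$, Ruan, Liu and Jordan [12] show that predictive stationary points discard such noise. They also note that relevant variables can be missed under heavy regularization, or at stationary points for radial kernels. Their analysis is static and leaves finite samples aside. Bietti, Bruna and Pillaud-Vivien [2] study a population flow for multi-index models, and mention as an open direction the version in which the regression is solved on fresh mini-batches. Zhu et al. [14] recover the active subspace in high dimension by a different update, the average gradient outer product. To our knowledge, the dynamics of mini-batch cross validation have not been analyzed.

We obtain the following results.

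1. For small batches, a sign condition determines the outcome. If the mean of the target times its mean Hessian is positive definite, then the flow deletes the active subspace and keeps all inactive directions (Theorem 4.1). For a ridge function with the opposite sign, it finds the active direction (Theorem 4.2(a)). Adding a constant to the data can thus reverse the outcome.
2. For batches slightly larger than $d$, the active direction of a ridge function is found for either sign (Theorem 4.2(b)). This is far below the order $d^2$ of points that an isotropic kernel needs to learn a quadratic, cf. [6].

Our starting point is El Karoui's linearization of high-dimensional kernel matrices [5]. It is not sufficient by itself, because the deletion is driven by a term of order $1/d$ in the loss.

Section 2 fixes the setting and collects probabilistic tools. Section 3 computes the gradient in both regimes. Section 4 determines the behavior of the flow and its consequences for 2L-VKOGA, and Section 5 concludes.

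## 2 Background information

### 2.1 Two-layered kernels and the mini-batch loss

Let $\Omega\subset\mathbb R^d$ be the centered ball of radius $\sqrt{d+2}$, so that a uniform point $x\in\Omega$ has identity covariance. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2$ of this distribution. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm.

Fix $\lambda>0$ and a continuous function $g:\mathbb R^r\to\mathbb R$ of polynomial growth with $g(-z)=g(z)$. Let $V\cong\mathbb R^r$ be a subspace of $\mathbb R^d$, let $z$ be the component of $x$ in $V$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The target is $f(x)=g(z)$, and we put $\tilde f=f-\mathbb Ef$. For $\zeta\sim N(0,I_r)$ define
$$
m=\mathbb E g(\zeta),\quad \sigma^2=\operatorname{Var}g(\zeta),\quad H=\mathbb E[g(\zeta)(\zeta\zeta^\top-I)],\quad H_2=\mathbb E[(g(\zeta)-m)^2(\zeta\zeta^\top-I)].
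$$
The matrix $H$ is the mean Hessian known from [7]. Positive constants $c_0,C,\dots$ depend only on $g$ and $\lambda$, and $d$ is always sufficiently large.

We use the kernel of the experiments in [13],
$$
\kappa(x,x')=\kappa_A(x,x')=\exp\big(-|A(x-x')|/\sqrt d\big).
$$
Let $x_1,\dots,x_n$ be independent uniform points. The vector of values of a function $\varphi$ at these points is $\boldsymbol\varphi$, and $y=\boldsymbol f$. For a function $\Psi$ of two points, let $\boldsymbol\Psi=(\Psi(x_i,x_j))_{i,j}$ and $T_\Psi p=\sum_jp_j\Psi(\cdot,x_j)$. Put
$$
K=\boldsymbol\kappa+\lambda I,\quad \mathcal I=T_\kappa K^{-1},\quad \hat\varphi=\mathcal I\boldsymbol\varphi,\quad c=K^{-1}y,\quad e=f-\hat f,\quad \omega=\mathcal I^*e .
$$
In $k$-fold cross validation, each model is built on $n=(1-1/k)\,n_{\rm batch}$ points. Hence the expected mini-batch loss of [13], per validation point, is
$$
L(A)=\mathbb E\|e\|^2 .
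$$
This function is smooth on the invertible matrices. We study
$$
\dot A=-\nabla L(A),\qquad A(0)=I, \tag{1}
$$
on the maximal interval $[0,t_*)$ on which $A$ is invertible. For fixed $d$, this is the usual limit of Algorithm 1 in [13] with fresh batches as the learning rate tends to zero.

### 2.2 Random points in high dimension

Throughout, $n\le d^{5/4}$ and $\alpha=n/d$. As is customary in random matrix theory, we write $U\prec W$, or $U=O_\prec(W)$, if there is a $C$ such that the norm of $U$ exceeds $W\log^Cd$ with probability $O(d^{-D})$ for every $D$. The complement of such an event is said to have *overwhelming probability*. For a function of two points, the notation refers to an independent pair $x,x'$, and a prime denotes evaluation at $x'$. All estimates are uniform in the stated parameter ranges. The quantities that we integrate have second moments bounded by a power of $d$, so these estimates pass to expectations and conditional expectations.

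Put $G=x\cdot x'/d$ and $\nu=|x|^2-d$. The point $x$ consists of the first $d$ coordinates of a uniform point on a sphere in $\mathbb R^{d+2}$, and $\nu=2-x_{d+1}^2-x_{d+2}^2$. Any $j$ coordinates of that point have density proportional to $(1-|\cdot|^2/(d+2))_+^{(d-j)/2}$. This gives two facts.

**(F1)** Unit linear forms in $x$ are uniformly subgaussian, $\nu\prec1$, and $G\prec d^{-1/2}$. In the expectation of a fixed function of polynomial growth, finitely many coordinates and $\nu$ may be replaced by independent $N(0,1)$ and $2-\chi_2^2$ variables, at a cost $O(1/d)$.

**(F2)** Let $\bar x$ be the projection of $x$ onto a subspace of bounded dimension. Conditionally on $\bar x,\nu,x'$, the mean of $G$ is $\bar x\cdot\bar x'/d$, and the mean of $G^2$ is $1/d+O_\prec(d^{-2})$.

Let $X$ be the matrix with rows $x_j$. It arises from a standard Gaussian matrix by multiplying the rows by factors $1+O_\prec(d^{-1/2})$. The singular values of an $n\times d$ Gaussian matrix lie within $\sqrt{\min(n,d)}+a$ of $\sqrt{\max(n,d)}$ with probability at least $1-2\exp(-a^2/2)$ [4, Theorem II.13]. Therefore
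$$
XX^\top/d-I\prec\sqrt\alpha+\alpha,\qquad\text{and}\qquad X^\top X/n-I\prec\alpha^{-1/2}\quad\text{if }n\ge d. \tag{2}
$$
Let $\boldsymbol\Psi^\circ$ be $\boldsymbol\Psi$ with its diagonal set to zero, and put $[\Psi]=\|\boldsymbol\Psi^\circ\|+\sqrt n\,\|T_\Psi\|$.

**Lemma 2.1.**

1. If $\Psi\prec W$ for a deterministic $W\ge d^{-C}$, then $[\Psi]\prec nW$.
2. If $\pi$ is a fixed polynomial in finitely many coordinates of $x,x'$, then $[\pi G]\prec\sqrt\alpha+\alpha$.
3. If $n\ge d$, then $[G^2-1/d]\prec d^{-1/16}$.

**Proof.** The first claim follows from Hilbert–Schmidt norms.

For the second, it suffices to take $\pi=\varphi\psi'$. The matrix is then $\operatorname{diag}(\boldsymbol\varphi)\,\boldsymbol G^\circ\operatorname{diag}(\boldsymbol\psi)$. Hölder's inequality and (F1) give $\|T_{\pi G}p\|\le C|X^\top\operatorname{diag}(\boldsymbol\psi)p|/d$. Now apply (2).

For the third, write $G^2-1/d=Q+O_\prec(d^{-2})$ with $Q=(x\cdot x')^2/(|x||x'|)^2-1/d\prec1/d$. The fourth moments of the sphere give
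$$
\langle Q(\cdot,x),Q(\cdot,x')\rangle=\frac{2}{d(d+2)}\,Q(x,x').
$$
By this identity and Hoeffding's inequality, applied after truncation and conditionally on the two points involved, the off-diagonal entries of $(\boldsymbol Q^\circ)^2$ are $O_\prec(\sqrt n/d^2)$. Its diagonal entries are $O_\prec(n/d^2)$. Row sums yield $\boldsymbol Q^\circ\prec n^{3/4}/d\le d^{-1/16}$. The identity also gives $T_Q^*T_Q=2\boldsymbol Q/(d(d+2))$, so $T_Q\prec1/d$. ∎

## 3 The gradient of the mini-batch loss

### 3.1 Analysis of the first layer

Consider matrices that have, with respect to $V\oplus V^\perp$, the form
$$
A=\frac{\varepsilon}{\sqrt2}\,(B\oplus I),\qquad\varepsilon>0. \tag{3}
$$
Thus $\varepsilon$ is the shape parameter, and $B$ is the weight of the active subspace relative to the inactive one. Put
$$
R=\|B\|^2,\qquad \tau=\max(1,R)/d,\qquad \mu=\tau\sqrt n,\qquad \rho=\exp(-\varepsilon).
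$$
Then $\kappa=\exp(-\varepsilon\sqrt{1+\delta})$, where
$$
\delta=-G+\frac{\nu+\nu'+(z-z')^\top(B^\top B-I)(z-z')}{2d}=-G+O_\prec(\tau). \tag{4}
$$
Let $\kappa_1=\kappa/\sqrt{1+\delta}$. For $|\delta|\le1/2$,
$$
\kappa=\rho-\gamma\delta+\gamma_2\delta^2+O(|\delta|^3),\qquad
\kappa_1=\rho-\tfrac12\rho(1+\varepsilon)\delta+\gamma_3\delta^2+O(|\delta|^3), \tag{5}
$$
with $\gamma=\rho\varepsilon/2$. The coefficients and remainders are bounded uniformly in $\varepsilon>0$, because $\varepsilon^j\exp(-\varepsilon/\sqrt2)$ is bounded for each $j$.

Define the linear functional
$$
\mathcal E[\Psi]=\langle e,T_\Psi c\rangle-\omega^\top\boldsymbol\Psi c .
$$
For products it satisfies
$$
\mathcal E[\varphi\psi']=(\boldsymbol\psi^\top c)\,\langle e,\varphi-\hat\varphi\rangle. \tag{6}
$$
For a unit vector $w$ let $\ell(x)=w\cdot x$, $q=\ell^2$ and $Z=(\ell-\ell')^2$. The derivative of $\kappa$ with respect to $A^\top A$ in the direction $ww^\top$ is $-\kappa_1Z/(2\varepsilon d)$, where $\kappa_1Z$ is zero on the diagonal. Differentiating $\hat f=T_\kappa K^{-1}y$ gives
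$$
\nabla L(A)=\frac{2}{\varepsilon d}A\mathsf J,\qquad J(w):=w^\top\mathsf Jw=\mathbb E\,\mathcal E[\kappa_1Z],
$$
with $\mathsf J$ symmetric.

By invariance under the orthogonal group of $V^\perp$, we have $\mathsf J=\mathsf J_V\oplus J_\perp I$. Hence (1) preserves the form (3). In the time $s$ defined by $\mathrm ds=2\,\mathrm dt/(\varepsilon d)$, it reads
$$
\frac{\mathrm d}{\mathrm ds}\log\varepsilon=-J_\perp,\qquad \frac{\mathrm dB}{\mathrm ds}=-B(\mathsf J_V-J_\perp I),\qquad\varepsilon(0)=\sqrt2,\quad B(0)=I. \tag{7}
$$
We have $\kappa_1\le\sqrt{2d}/|\Pi(x-x')|$. Moreover $\mathbb E|\Pi(x-x')|^{-4}\le C$, since five coordinates of $x-x'$ have a uniformly bounded joint density. Together with $\|K^{-1}\|\le1/\lambda$, this gives the moment bounds required in Section 2.2. It also shows that $\mathsf J$ is bounded for fixed $d$. So $A$ cannot degenerate at finite $s$, and $s\to\infty$ as $t\uparrow t_*$.

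In the rest of this section, $w$ lies in $V$ or in $V^\perp$. We put $\tau_w=\tau$ in the first case and $\tau_w=1/d$ in the second, and $\mu_w=\tau_w\sqrt n$. The mixed term $\ell\ell'$ of $Z$ could a priori contribute an amount of order $n$. The next lemma provides the necessary cancellation.

**Lemma 3.1.** Let $\mu\le\log^{-C}d$ with $C$ sufficiently large. Suppose that $\mathcal I\prec n^{-1/2}$ and $\mu_wK^{-1}\boldsymbol\ell\prec1$. Then
$$
\mathcal E[\ell\ell']\prec\sqrt n\,|\omega|+\mu_w+n\tau_w\|\ell-\hat\ell\| .
$$

**Proof.** Let $\Sigma$ change the sign of the component in $V$ if $w\in V$, and of the component along $w$ otherwise. Then $f\circ\Sigma=f$ and $\ell\circ\Sigma=-\ell$. The kernels
$$
\kappa^\pm(x,x')=\tfrac12\big(\kappa(x,x')\pm\kappa(x,\Sigma x')\big)
$$
are even, respectively odd, under $\Sigma$ in each argument. By (4) and the uniform Lipschitz dependence of $\kappa$ on $\delta\in[-1/2,1/2]$, we have $\kappa^-\prec\tau_w$.

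Let $\mathcal F$ be generated by the unordered pairs $\{x_j,\Sigma x_j\}$. Given $\mathcal F$, the points are determined by independent uniform signs. We have $K=K^++K^-$, where $K^+=\mathbb E[K\mid\mathcal F]\succeq\lambda I$ and $K^-=(\boldsymbol\kappa^-)^\circ$. For $\mathcal F$-measurable $p$, the scalar and Hilbert space versions of Hoeffding's inequality give
$$
\boldsymbol\ell^\top p\prec|p|,\qquad K^-p\prec\mu_w|p|,\qquad T_{\kappa^-}p\prec\tau_w|p| .
$$
Put $p^+=(K^+)^{-1}p$, so that $K^{-1}p=p^+-K^{-1}K^-p^+$. Then $|p^+|\le2|K^{-1}p|$ with overwhelming probability, and
$$
\boldsymbol\ell^\top K^{-1}p=\boldsymbol\ell^\top p^+-(K^{-1}\boldsymbol\ell)^\top K^-p^+\prec|K^{-1}p|. \tag{8}
$$
The choice $p=y$ gives $\boldsymbol\ell^\top c\prec\sqrt n$ and
$$
\hat f=T_{\kappa^+}y^++T_{\kappa^-}y^+-\mathcal IK^-y^+ .
$$
Hence $e=e^++O_\prec(\mu_w)$, where $e^+=f-T_{\kappa^+}y^+$ is even under $\Sigma$ and $\mathcal F$-measurable. It follows that $\langle e^+,\ell\rangle=0$, and that $T_\kappa^*e^+=T_{\kappa^+}^*e^+$ is $\mathcal F$-measurable. Applying (8) to this vector gives
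$$
\langle e^+,\hat\ell\rangle\prec|\mathcal I^*e^+|\prec|\omega|+\tau_w .
$$
Thus $\langle e,\ell-\hat\ell\rangle\prec|\omega|+\tau_w+\mu_w\|\ell-\hat\ell\|$, and (6) completes the proof. ∎

### 3.2 Small batches

Put
$$
b=1+\lambda-\rho,\qquad\beta=\frac\rho b\le\frac1\lambda,\qquad\theta=\frac1{1+n\beta},\qquad u=\beta\theta=\frac{1-\theta}{n}.
$$
For $w\in V$ write $H_w=w^\top Hw$ and $H_{2,w}=w^\top H_2w$. It is important that the following estimate is uniform in the shape parameter, since $\varepsilon$ moves along the flow.

**Proposition 3.2.** There is a $C_0$ such that, uniformly for $\varepsilon>0$ and $n\tau\le\log^{-C_0}d$,
$$
L=\sigma^2(1+nu^2)+m^2\theta^2+o(1),\qquad J_\perp=\Gamma_0+o(1),\qquad J(w)-J_\perp=\Gamma(w)+o(1)
$$
for unit vectors $w\in V$. Here
$$
\Gamma_0=2\theta^2(1-\theta)(1+\beta)(m^2-\beta\sigma^2),
$$
$$
\frac{\Gamma(w)}{1-\theta}=mH_w\big[1+\theta+u(3-4\theta-4u)\big]-uH_{2,w}\big[1-2u+2\beta(1-u)\big].
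$$
In particular, $\Gamma(w)=(1-\theta^2)\,mH_w+O(1/n)$.

**Proof.** Let $\eta=\sqrt{n\tau}\ge\sqrt\alpha$. By (4), (5) and Lemma 2.1,
$$
[\kappa-\rho]\prec\eta,\qquad[(\kappa_1-\rho)Z]\prec\eta .
$$
Write $K=bI+\rho\mathbf 1\mathbf 1^\top+\Delta$ with $\Delta\prec\eta$, and let $a=\rho K^{-1}\mathbf 1=u(\mathbf 1-K^{-1}\Delta\mathbf 1)$. Then, simultaneously for all $p$,
$$
\mathcal Ip=a^\top p+T_{\kappa-\rho}K^{-1}p=u\mathbf 1^\top p+O_\prec(\eta|p|/\sqrt n). \tag{9}
$$
With $\bar y=u\mathbf 1^\top y$, this and the resolvent identity give
$$
c=\frac{y-\bar y\mathbf 1}{b}+O_\prec(\eta\sqrt n),\qquad\rho\mathbf 1^\top c=\bar y+O_\prec(\eta),\qquad e=f-\bar y+O_\prec(\eta).
$$
For the constant function we have the sharper estimate
$$
\rho(1-\hat1)=\rho\theta+u\,a^\top\Delta\mathbf 1-T_{\kappa-\rho}a=bu+O_\prec(\eta/n).
$$
Since $\omega\prec n^{-1/2}$, we get $\mathcal E[(\kappa_1-\rho)Z]\prec\eta$. By (6), what remains is
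$$
\mathcal E[\rho Z]=(\rho\mathbf 1^\top c)\langle e,q-\hat q\rangle+(\boldsymbol q^\top c)\langle e,\rho(1-\hat1)\rangle-2\rho\,\mathcal E[\ell\ell']. \tag{10}
$$
For the rest of this proof, $m,\sigma^2,H_w,H_{2,w}$ denote the corresponding moments on $\Omega$. By (F1) they differ from the Gaussian moments by $O(1/d)$, and the last two are $O(1/d)$ for $w\perp V$.

We insert the leading terms above into (10). This costs $O_\prec(\eta)$ in the first two summands and $O_\prec(n\eta)$ in the third. By symmetry under the reflections $\Sigma$, the leading term of the third summand has expectation
$$
2\beta u\,\mathbb E\Big[(m-\bar y)\sum_jq(x_j)(y_j-\bar y)\Big]. \tag{11}
$$
With $S=\sum_j(y_j-m)$ we have $m-\bar y=\theta m-uS$. Since $\beta\theta\le1/n$, the quantity (11) is $O(n^{-1/2})$.

The third summand itself can be bounded by Lemma 3.1, whose hypotheses follow from (9) and $n\tau\le1$. By (9), $\sqrt n|\omega|\prec\theta+n^{-1/2}+\eta$, so the summand is $O_\prec(n^{-1/2}+\eta)$. The total error in the expectation is therefore
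$$
O_\prec\big(\eta+\min(n\eta,n^{-1/2})\big)=O_\prec(\eta^{1/3}),
$$
which is $o(1)$ for large $C_0$. We arrive at
$$
J(w)=\mathbb E[\bar y\langle f-\bar y,q\rangle]+nu\,\mathbb E\big[q(x_1)(m-\bar y)\big((1+2\beta)(y_1-\bar y)-\bar y\big)\big]+o(1).
$$

Split $q=1+\tilde q$. Because $u\sum_j(y_j-\bar y)=\theta\bar y$, the constant contributes $2\theta(1+\beta)\,\mathbb E[\bar y(m-\bar y)]=\Gamma_0$. For $\tilde q$, independence gives
$$
\begin{aligned}
\mathbb E[\bar y\langle f-\bar y,\tilde q\rangle]&=(1-\theta)mH_w,\\
\mathbb E[\tilde q(x_1)(m-\bar y)\bar y]&=u(2\theta-1)mH_w-u^2H_{2,w},\\
\mathbb E[\tilde q(x_1)(m-\bar y)(y_1-\bar y)]&=\theta(1-2u)mH_w-u(1-u)H_{2,w}.
\end{aligned}
$$
These combine to $\Gamma(w)$. Finally, $L=\mathbb E\|f-\bar y\|^2+o(1)$, which is the stated expression. ∎

### 3.3 Large batches

Now let $r=1$, let $V$ be spanned by the unit vector $v$, and let $R\ge1$. Put
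$$
\tau_0=\tau-1/d,\qquad b_1=b-\gamma\ge\lambda,\qquad\eta=\mu+\alpha^{-1/2}+d^{-1/16}.
$$

**Proposition 3.3.** Let $\eta\le\log^{-C}d$ with $C$ sufficiently large. For $\varepsilon\in[1,2]$,
$$
J(v)=-\frac{\rho nH^2}{b_1}\Big[(1+\varepsilon)\tau+\frac{\tau_0}2\Big]+O_\prec(\eta n\tau),\qquad J_\perp\prec\eta n\tau,\qquad L=\|\tilde f\|^2+O_\prec(\eta). \tag{12}
$$
For all $\varepsilon>0$,
$$
L\ge\|\tilde f\|^2-O_\prec(\mu^2+d^{-1/4}). \tag{13}
$$

**Proof.** *Step 1: the kernel.* Let $\chi=(\nu/d+\tau_0z^2)/2\prec\tau$. By (4),
$$
\delta=-G-\tau_0zz'+\chi+\chi'\prec d^{-1/2},\qquad\delta^2=G^2-\tau_0G(z-z')^2+O_\prec(\tau^2+d^{-3/2}). \tag{14}
$$
For $\varepsilon\in[1,2]$ put $h=1-\varepsilon\chi/2+\gamma_2/(2\rho d)$. Then (5), (14) and Lemma 2.1 give
$$
\kappa=\rho hh'+\gamma(G+\tau_0zz')+\mathcal N,\qquad[\mathcal N]\prec d^{-1/16}+\tau\alpha+n\tau^2+nd^{-3/2}\prec\eta .
$$
Let $\Phi$ be the matrix with rows $(h(x_j),x_j^\top)$, and let $\Lambda=\rho\oplus\gamma(I/d+\tau_0vv^\top)$. Including the diagonal, we obtain
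$$
K=\Phi\Lambda\Phi^\top+b_1I+\Delta,\qquad\Delta\prec\eta .
$$
By (2), $h-1\prec\tau$ and $X^\top\mathbf 1\prec\sqrt{nd}$, we have $\Phi^\top\Phi\succeq(n/2)I$ with overwhelming probability.

*Step 2: the kernel model.* For any $p$, let $\vartheta=\Lambda\Phi^\top K^{-1}p$. Then $\Phi\vartheta=p-(b_1I+\Delta)K^{-1}p$, so $\vartheta\prec|p|/\sqrt n$. Moreover $\mathcal Ip=(h,x^\top)\vartheta+T_{\mathcal N}K^{-1}p$. Hence $\mathcal I\prec n^{-1/2}$, and $\mathcal Ip$ is within $O_\prec(\eta|p|/\sqrt n)$ of an affine function, simultaneously for all $p$.

Let $\varphi$ be $h$ or $\ell$. Then $\varphi=(h,x^\top)a$, where $a$ is a unit eigenvector of $\Lambda$ with eigenvalue $\Lambda_\varphi=\rho$ or $\gamma\tau_w$, respectively. The vector $p_*=\Phi(\Phi^\top\Phi)^{-1}a/\Lambda_\varphi$ satisfies
$$
p_*\prec\frac1{\Lambda_\varphi\sqrt n},\qquad Kp_*=\boldsymbol\varphi+(b_1I+\Delta)p_*,\qquad T_\kappa p_*=\varphi+T_{\mathcal N}p_* .
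$$
Consequently
$$
K^{-1}\boldsymbol\varphi\prec\frac1{\Lambda_\varphi\sqrt n},\qquad\varphi-\hat\varphi\prec\frac1{\Lambda_\varphi n}. \tag{15}
$$

Since $f$ is even, $\tilde f$ is orthogonal to all affine functions. So each entry of $\Phi^\top\tilde{\boldsymbol f}$ is $O_\prec(\sqrt n)$. The projection $y_\perp$ of $\tilde{\boldsymbol f}$ onto $\ker\Phi^\top$ therefore differs from $\tilde{\boldsymbol f}$ by $O_\prec(\sqrt d)$. It follows that
$$
y=(\mathbb Ef)\,\boldsymbol h+Ky_\perp/b_1+O_\prec(\eta\sqrt n).
$$
Using (15) and $T_\kappa y_\perp=T_{\mathcal N}y_\perp$, we find
$$
c=\tilde{\boldsymbol f}/b_1+O_\prec(\eta\sqrt n),\qquad e=\tilde f+O_\prec(\eta),\qquad\omega\prec\eta/\sqrt n. \tag{16}
$$
The last bound holds because $\omega^\top p=\langle e,\mathcal Ip\rangle$ and $\mathcal Ip$ is nearly affine. This also proves the formula for $L$ in (12).

*Step 3: the gradient.* Decompose
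$$
\kappa_1Z=\rho(qh'+hq'-2\ell\ell')+\Psi,\qquad\Psi=(\kappa_1-\rho)Z-\rho q(h'-1)-\rho(h-1)q' .
$$
By (6) and (15), $\mathcal E[qh']\prec1$ and $\mathcal E[hq']\prec1$. By (15), (16) and Lemma 3.1, also $\mathcal E[\ell\ell']\prec1$. These errors are admissible, since $\eta n\tau\ge\sqrt\alpha\ge1$.

Lemma 2.1 gives $[\Psi]\prec n\tau$, and the diagonal of $\boldsymbol\Psi$ is $O_\prec(\tau)$. So (16) implies
$$
J(w)=\frac n{b_1}\,\mathbb E[\tilde f\tilde f'\Psi]+O_\prec(\eta n\tau).
$$
We expand $\kappa_1$ by (5). We have $\mathbb E[\tilde f\tilde f'Z]=0$ and $\delta^2=G^2+O_\prec(\tau d^{-1/2})$. By (F2), the terms of order two and higher thus contribute $O_\prec(\tau d^{-1/2})$, and
$$
\mathbb E[\tilde f\tilde f'\Psi]=-\tfrac12\rho(1+\varepsilon)\,\mathbb E[\tilde f\tilde f'\delta Z]+\rho\varepsilon\langle\tilde f,q\rangle\langle\tilde f,\chi\rangle+O_\prec(\tau d^{-1/2}).
$$
Now use (F2) with the span of $v$ and $w$, and then (F1). For $w\perp v$, all resulting Gaussian expectations vanish. For $w=v$, the Gaussian values are
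$$
\mathbb E[\tilde f\tilde f'zz'(z-z')^2]=-2H^2,\qquad\mathbb E[\tilde f\tilde f'(z-z')^4]=6H^2 .
$$
Up to $O(\tau/d)$, the two main terms therefore add up to
$$
-\tfrac12\rho(1+\varepsilon)\Big(\frac2d+3\tau_0\Big)H^2+\tfrac12\rho\varepsilon\tau_0H^2=-\rho H^2\Big[(1+\varepsilon)\tau+\frac{\tau_0}2\Big].
$$
This proves (12).

*Step 4: the lower bound.* Let $\varepsilon>0$ be arbitrary. By (5), (14) and (F2),
$$
\langle\tilde f,\kappa(\cdot,x_j)\rangle=-\gamma\langle\tilde f,\chi\rangle+O_\prec(\tau^2+d^{-3/2}).
$$
Lemma 2.1 gives $K-\rho\mathbf 1\mathbf 1^\top\prec n\tau$. Multiplying $Kc=y$ by $\mathbf 1^\top/n$ then shows $\rho\mathbf 1^\top c\prec n\tau$. This implies $\gamma\mathbf 1^\top c\prec n\tau$ if $\varepsilon\le2\log d$. For larger $\varepsilon$ the same bound follows from $\gamma\le1/d$.

Hence $\langle\tilde f,\hat f\rangle\prec n\tau^2+nd^{-3/2}$. Since $\|e\|^2\ge\|\tilde f\|^2-2\langle\tilde f,\hat f\rangle$, we obtain (13). ∎

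## 4 Convergence analysis

### 4.1 Deletion of the active subspace

The faster rate in [13] requires $A$ to annihilate inactive directions. The next theorem shows that small batches can produce the complementary matrix.

**Theorem 4.1.** Assume that $mH$ is positive definite. There are constants $n_0,c_0,C$ such that, for large $d$ and $n_0\le n\le d/\log^Cd$, the flow (1) satisfies
$$
\lim_{t\uparrow t_*}\frac{A(t)}{\|A(t)\|}=\Pi,\qquad\Big\|\frac{A(t)}{\|A(t)\|}-\Pi\Big\|\le\exp\Big(-\frac{c_0t}{d\log d}\Big),\qquad\|A(t)\|\le2\log d .
$$
At every positive time, $V$ is the right singular subspace of the $r$ smallest singular values of $A(t)$. For $g(z)=z^2$ one can take $n_0=2$.

**Proof.** Proposition 3.2 applies as long as $\|B\|\le2$. The loss decreases along the flow, and $L(I)=\sigma^2+O(1/n)+o(1)$. Hence $m^2\theta^2\le O(1/n)+o(1)$ along the flow, so $\theta\le1/2$ if $n_0$ is large. This has two consequences.

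First, $\rho\ge\lambda/n$, so $\varepsilon\le2\log d$ and $s\ge t/(d\log d)$. Second, $\mathsf J_V-J_\perp I\succeq c_0I$. By (7), every $p\in V$ then satisfies
$$
\frac{\mathrm d}{\mathrm ds}|B^\top p|^2\le-2c_0|B^\top p|^2 .
$$
Thus $\|B\|\le\exp(-c_0s)$, and the region $\|B\|\le2$ is never left. Since $A/\|A\|=B\oplus I$ and $s\to\infty$, the general statements follow.

Let $g(z)=z^2$, so that $m=1$, $\sigma^2=H=2$ and $H_2=8$. It remains to treat the finitely many $n$ with $2\le n<n_0$. If $\beta\le1/2$, then $u\le1/4$ and $\theta\ge2u$, so
$$
\frac{\Gamma(v)}{1-\theta}=2+(2-8u)\theta-2u+8u^2-16\beta u(1-u)\ge2-6u\ge\frac12 .
$$
The initial value of $\beta$ is $\beta_0<1/(\exp(\sqrt2)-1)<1/2$. By continuity, $\Gamma(v)$ has a positive lower bound on an interval $[\beta_0,\beta_1]$ with $\beta_1>1/2$.

By (7), the derivative of $\beta$ has the sign of $J_\perp=\Gamma_0+o(1)$, and $\Gamma_0$ has the sign of $1-2\beta$. For large $d$, the flow therefore cannot leave $[\beta_0,\beta_1]$. So $\varepsilon$ is bounded and $J(v)-J_\perp\ge c_0$, and we conclude as before. ∎

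The hypothesis holds for every nonnegative, even, convex and coercive $g$. Indeed, $m>0$, and $a\mapsto\mathbb E[g(\zeta)\mid w\cdot\zeta=a]$ is even, convex and, by Jensen's inequality, unbounded. It is thus a nonconstant nondecreasing function of $a^2$, which gives $H_w>0$.

Informally, the mechanism is as follows. A small batch resolves little more than the mean of $f$, and the kernel model represents a positive mean by a function that decreases with $|Ax|$. Shrinking $V$ raises this function where $|z|$ is large, which slightly improves the fit to a convex target. The gain from actually resolving $V$ is smaller by a factor of order $n/d$.

### 4.2 Detection of the active direction

For $r=1$ and $R>1$, the top right singular vector of $A$ is $v$, and $R$ is the squared ratio of the two largest singular values.

**Theorem 4.2.** Let $r=1$. There are constants $n_0,C$ such that the following holds for large $d$.

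**(a)** If $mH<0$ and $n_0\le n\le d/\log^Cd$, then $R(t)\ge d/(n\log^Cd)$ from some time on.

**(b)** If $H\ne0$ and $d\log^Cd\le n\le d^{5/4}$, then $R(t)\ge d/(\sqrt n\log^Cd)$ from some time on.

**Proof.** (a) Whenever $R\le d/(n\log^{C_0}d)$, Proposition 3.2 and the monotonicity of the loss give $\theta\le1/2$, as above. Hence
$$
\frac{\mathrm d}{\mathrm ds}\log R=2(J_\perp-J(v))\ge c_0 .
$$
So $R$ reaches this level and cannot fall below it afterwards.

(b) Let $C_1$ exceed all logarithmic exponents in the hypothesis and the error terms of Proposition 3.3. Put $\mu_*=\log^{-C_1-2}d$, and choose $C$ so large that $\alpha^{-1/2}\le\mu_*^3$. As long as $\varepsilon\in[1,2]$, $R\ge1$ and $\mu\le\mu_*$, we have $\eta\le3\mu_*$, and (12) gives
$$
J(v)\le-c_0n\tau,\qquad|J_\perp|\le3n\tau\log^{-2}d .
$$
By (7), $\log R$ increases at a rate bounded away from zero, and $|\mathrm d\log\varepsilon/\mathrm d\log R|=O(\log^{-2}d)$. Since $R\le d$ in this region, $\varepsilon=\sqrt2+o(1)$ until $\mu$ reaches $\mu_*$. This happens in finite time.

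During this phase,
$$
\frac{\mathrm dL}{\mathrm ds}=-\frac2{\varepsilon d}\|A\mathsf J\|_F^2\le-\varepsilon\tau J(v)^2,\qquad0<\frac{\mathrm d\log\mu}{\mathrm ds}\le4|J(v)| .
$$
Therefore $\mathrm dL/\mathrm d\log\mu\le-c_0\mu^2/4$. Initially $\mu\le d^{-3/8}$, and $L(I)=\|\tilde f\|^2+o(\mu_*^2)$ by (12). From the end of this phase on, we thus have
$$
L\le\|\tilde f\|^2-c_0\mu_*^2/10 .
$$
By (13), every matrix (3) with $\mu=\mu_*^2$ has $L\ge\|\tilde f\|^2-o(\mu_*^2)$, whatever its shape parameter. So the flow never returns to this level, and $R=\mu d/\sqrt n>\mu_*^2d/\sqrt n$. ∎

For every even ridge function with $mH>0$, Theorems 4.1 and 4.2(b) locate the transition between deletion and detection at $n=d$, up to logarithmic factors. For $n_0\le n\le d/\log^Cd$, the flow deletes $v$ for the target $(v\cdot x)^2$ and amplifies it for $(v\cdot x)^2-2$.

### 4.3 Consequences for the 2L-VKOGA

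The matrix $A(t)$ is invertible at every time, so one might hope that the greedy selection compensates for the small weight on $V$. This requires a number of centers that grows exponentially with the training time.

**Corollary 4.3.** Let $f(x)=(v\cdot x)^2$ and $2\le n\le d/\log^Cd$. Let $F$ be the regularized interpolant of $f$ with kernel $\kappa_{A(t)}$ and parameter $\lambda_1>0$, on any $N$ centers in $\Omega$. Then
$$
\|f-F\|\ge\frac23\|f\|-(d+2)\Big(\frac{2N\log d}{\lambda_1}\Big)^{1/2}\exp\Big(-\frac{c_0t}{2d\log d}\Big).
$$

**Proof.** Given $\Pi x$, the coordinate $z$ is uniform on a symmetric interval, so $\operatorname{Var}(z^2\mid\Pi x)=\frac49\mathbb E[z^4\mid\Pi x]$. Hence $\|f-F\circ\Pi\|\ge\frac23\|f\|$.

Since $|f|\le d+2$, the squared native space norm of $F$ is at most $N(d+2)^2/(4\lambda_1)$. Moreover $1-\kappa(x,\Pi x)\le|Av||z|/\sqrt d$. The reproducing property gives
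$$
\|F-F\circ\Pi\|^2\le N(d+2)^2|Av|/\lambda_1 ,
$$
and Theorem 4.1 bounds $|Av|$. ∎

Centering the data removes the term $mH$, but it is not a general remedy.

**Corollary 4.4.** Let $r=1$, $m=0$ and $H_2<0$, as for any nonzero centered even $g$ supported in $[-1,1]$. Then, for each fixed $n$, we have $\inf_tR(t)\to0$ as $d\to\infty$.

**Proof.** Since $\theta+u\le1$, the quantities in Proposition 3.2 satisfy
$$
0<-\Gamma_0\le2(1-\theta)u\sigma^2,\qquad\Gamma(v)\ge(1-\theta)u|H_2| .
$$
Fix $\varepsilon_1>\sqrt2$. For large $d$, (7) shows that $\varepsilon$ increases to $\varepsilon_1$, and that meanwhile $\mathrm d\log R/\mathrm d\log\varepsilon\le H_2/\sigma^2+o(1)$. At that point $R\le(\varepsilon_1/\sqrt2)^{H_2/\sigma^2}+o(1)$, and $\varepsilon_1$ is arbitrary. ∎

For a fixed batch size, the deletion does not depend on exact evenness. For bounded $n$, the proof of Proposition 3.2 does not need Lemma 3.1. Without evenness, the expectation (11) acquires the additional term
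$$
-2\beta n\langle f,\ell\rangle^2\big[1-u+(n-1)u^2(1-2u)\big].
$$
The inequalities in the second part of the proof of Theorem 4.1 are strict. So for each fixed $n\ge2$, its conclusion persists for $g(z)=z^2+az$ with $|a|$ small enough. The negative sign of the new term shows that linear trends work in favor of detection.

## 5 Conclusion and outlook

We have shown that the batch size in the training of two-layered kernels decides which subspace is learned. For ridge functions with $mH>0$, batches somewhat smaller than the dimension lead to a first layer that removes the only relevant direction, while batches somewhat larger than the dimension make that direction dominant. A small singular value of the learned matrix is therefore not, by itself, evidence that a direction is inactive.

Our results concern the gradient flow of the expected loss on a ball, for sufficiently large $d$. They do not cover the Adam optimizer, and they make no claim about the particular data sets in [13]. It remains open to remove the logarithmic factors and the technical restriction $n\le d^{5/4}$. It would also be useful to find a mini-batch criterion that avoids the deletion at a batch size independent of $d$.
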